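# Multiplexing Capacity of Channel-Constrained Digital Assays with Ideal Binary Probes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A digital assay with $P$ nonspecific probes has $2^P$ possible barcodes, but an $M$-channel instrument reads only $M$ probes in each group of droplets. We ask how large a library can be if every mixture of at most $k$ analytes must be identifiable. We assume Poisson capture, error-free binary readout, and freely chosen barcodes. Let $C_M$ be the limiting number of bits of library size per probe as $P\to\infty$ and then $k\to\infty$. One channel is known to give $C_1=0$. We prove that $1/2\le C_2\le 3/5$ and that
$$\tfrac43\,2^{-M}\;\le\;1-C_M\;\le\;3M\,2^{-M}\qquad(M\ge2).$$
Our libraries, which are obtained probabilistically, allow $k$ to grow linearly with $P$. For fixed $k$ and $M$, they need only logarithmically many droplet groups in the library size. The main tool is a bound on ambiguous mixtures. If two different weightings of the Boolean cube share all $M$-wise marginals and differ at $s$ points, then those points have affine dimension below $3M2^{-M}s$. This is optimal within a factor of six.

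---

Kota et al.¹ quantified nine bacterial genera with five nonspecific probes on a two-channel droplet digital PCR instrument. Their method, asynchronous fingerprinting, reads a different pair of probes in each group of droplets and infers concentrations from the pooled data. Their identifiability theorem requires a matrix $\mathbf Z$ to have rank $N$, the number of analytes. With $G$ groups, this forces $N\le G(2^M-1)$. Each row of $\mathbf Z$ is a polynomial of degree at most $M$ in the barcode, with no constant term, so it also forces $N\le\sum_{i=1}^M\binom Pi$.

That theorem covers all mixtures, whereas the motivating samples contain few analytes.¹˒² Under sparsity the library can be exponential in $P$, and the question becomes the size of the exponent.

Earlier results either bound the sparsity or give an exponent that vanishes as the sparsity grows. Kahle³ showed that $M$-wise marginals determine every probability distribution on the cube with fewer than $2^M$ support points, and that this can fail at $2^M$. For one channel, the libraries are signature codes for the weighted adder channel,⁴ whose rate tends to zero with $k$. Two channels supply second moments. The covariance-matching guarantees of Fengler and Jung⁵ and Jaensch and Jung⁶ are robust to noise and hold for $k\lesssim P^2/\log^2(N/P^2)$. At $N=2^{RP}$, this allows only $R=O(k^{-1/2})$. Results on linear independence of random Boolean tensor powers⁷ concern libraries of polynomial size.

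Here we show that with two or more channels the exponent stays bounded away from zero at every fixed sparsity. We also determine its limiting distance from one bit per probe up to a factor $O(M)$. To our knowledge, neither result was previously available.

## EXPERIMENTAL SECTION

**Assay Model.** This study is theoretical and uses the ideal binary sensing model of ref 1. A library is a set $\mathcal B\subseteq\{0,1\}^P\setminus\{0\}$ of $N$ barcodes, and a sample is a vector $\lambda\in\mathbb R_{\ge0}^{\mathcal B}$. Each droplet independently receives independent $\mathrm{Poisson}(\lambda_b)$ counts of the barcodes $b$. A group is a set of at most $M$ probes. In a droplet of that group, probe $i$ is bright exactly when some captured barcode has $b_i=1$.

**Identifiability Criterion.** A design consists of a library and a collection of groups. It is *$k$-identifying* if no sample with at most $k$ nonzero entries has the same measurement distribution, in every group, as a different sample. The competing sample need not be sparse. This criterion suits maximum likelihood estimation over all nonnegative concentrations.

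**Capacity.** Let $N(P,M,k)$ be the largest library size in a $k$-identifying design. With logarithms to base 2, define
$$C_M=\lim_{k\to\infty}\ \limsup_{P\to\infty}\ \frac{\log N(P,M,k)}{P}.$$
The outer limit exists by monotonicity.

## RESULTS AND DISCUSSION

**Overview of the Approach.** Droplet statistics reveal the moments of $\lambda$ of orders $1$ through $M$. An ambiguity therefore comes from an *$M$-trade*: a set of barcodes with nonzero signed weights that annihilate all polynomials of degree at most $M$. We prove that every trade lies in an affine space of small dimension relative to its size. We then construct large libraries in which no small subset has such low dimension. In the other direction, a differencing argument finds a trade of bounded size in every library that is too large.

**Dimension of Ambiguous Mixtures.** For $m\ge2$, let $\beta_m$ be the largest root in $[1,2)$ of $\beta^{m-1}(2-\beta)=1$. Thus $\beta_2=1$, $\beta_3\approx1.618$ and $\beta_4\approx1.839$. For $M\ge2$, put
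$$\theta_M=\min_{2\le m\le M}\tfrac12\,\beta_m^{-(M-m)},\qquad \varepsilon_M=\min\{\theta_M,\,1/M\}.\tag{1}$$
Write $\operatorname{aff}X$ for the dimension of the real affine hull of $X$. Theorem S2.2 shows that every $M$-trade satisfies
$$\operatorname{aff}X+1\;\le\;\theta_M|X|\;\le\;3M2^{-M}|X|.\tag{2}$$
Arbitrarily large trades attain the ratio $(M+2)2^{-M-1}$.

The closest earlier bound we know follows from the splitting theorem of Lovitz and Petrov.⁸ It gives $\operatorname{aff}X\le(|X|-2)/M$ for minimal trades and applies to arbitrary real points. For Boolean points, eq 2 replaces the coefficient $1/M$ by an exponentially small one. Ghorbani et al.⁹ studied affine ranks over $\mathbb F_2$ for trades of small volume.

**Achievable Library Size.** For all $M\ge2$ and $P,k\ge1$, Theorem S3.3 gives
$$N(P,M,k)\;\ge\;2^{(1-\varepsilon_M)P-k-6}-1.\tag{3}$$
Sparsity thus has an additive cost in the exponent. Every rate $0<R<1-\varepsilon_M$ is attainable for all $k\le(1-\varepsilon_M-R)P-7$. For example, 80 probes read in pairs can identify every mixture of ten analytes from some library of $2^{24}-1$ barcodes. The full-rank condition allows at most 3240 barcodes.

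**Limit on Library Size.** Theorem S4.2 shows that
$$C_M\;\le\;1-\frac{2}{3\cdot2^{M-1}-1}.\tag{4}$$
This holds with unlimited groups and droplets, even if competing samples are also required to be sparse. Equations 3 and 4 give the bounds in the abstract and in Table 1.

**Table 1. Bounds on $C_M$ in Bits per Probe, Rounded Outward**

| channels $M$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| lower bound | 0 | 0.500 | 0.666 | 0.750 | 0.809 | 0.881 | 0.956 | 0.987 |
| upper bound | 0 | 0.600 | 0.819 | 0.914 | 0.958 | 0.979 | 0.995 | 0.999 |

The lower bounds for $M=3,4$ use the splitting theorem. Those for $M=2$ and $M\ge5$ follow from eq 2.

**Number of Groups and Droplets.** It is unnecessary to run all $\binom PM$ groups. For fixed $M\ge2$ and $R<1-\varepsilon_M$, Theorem S5.1 uses $O(k^{M+1}P)$ groups, provided $P$ is large and $k/P$ is small enough. For fixed $k$ this is $O(\log N)$. That order is optimal, because the probes in use must distinguish the barcodes, so $GM\ge\log N$.

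For fixed $k$ and bounded total concentration, an estimator constrained to sparse samples has error $O(\sqrt{\log G/D})$ from $D$ droplets per group. Our constant in this estimate is factorial in $k$.

## CONCLUSIONS

With one channel, the number of bits of library size per probe tends to zero as mixtures become more complex. With two it stays at least one half, and with $M$ channels the shortfall from one bit is $2^{-M+O(\log M)}$.

A factor of order $M$ separates our bounds on $1-C_M$. Since eq 2 has the optimal order, improving that inequality cannot close the gap. The results also assume that any barcode can be realized. They do not supply probe sequences, explicit libraries, or an efficient decoder.

## ASSOCIATED CONTENT

**Supporting Information.** Complete proofs follow the references.

---

# Supporting Information

## S1 Theory: From Droplets to Trades

### S1.1 Notation

We write $[P]=\{1,\dots,P\}$ and $h$ for the binary entropy function. For $J\subseteq[P]$, $b_J$ is the projection of a point $b$ onto the coordinates in $J$, and $X_J$ is the projection of a set $X$. For a subspace $U\subseteq\mathbb R^X$ and $S\subseteq X$, let $U|_S$ be the space of restrictions to $S$, and let $r_U(S)=\dim U|_S$.

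### S1.2 Definitions and Basic Facts

**Definition S1.1 (Trades).** A nonempty set $X\subseteq\{0,1\}^P$ is an *$M$-trade* if some nowhere-zero $c:X\to\mathbb R$ satisfies $\sum_xc(x)f(x)=0$ for every polynomial $f$ of degree at most $M$. It is *minimal* if no proper subset is an $M$-trade.

**Definition S1.2 (Density and Shortening).** A subspace $U\subseteq\mathbb R^X$ is *$\rho$-dense* if $r_U(A)\ge\rho|A|$ for all $A\subseteq X$. Its *shortening* at $S$ is
$$U/S=\{u|_{X\setminus S}:u\in U,\ u|_S=0\}.$$
By rank–nullity,
$$r_{U/S}(A)=r_U(S\cup A)-r_U(S)\qquad(A\subseteq X\setminus S).\tag{S1}$$

**Lemma S1.3.** *The measurement distribution of a group $g$ determines, and is determined by, the moments*
$$\mu_T(\lambda)=\sum_b\lambda_b\prod_{i\in T}b_i\qquad(\emptyset\ne T\subseteq g).$$

*Proof.* The probability that all probes in $T$ are dark is
$$q_T(\lambda)=\exp\Big(-\sum_b\lambda_b\Big[1-\prod_{i\in T}(1-b_i)\Big]\Big).$$
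These probabilities determine the distribution by inclusion–exclusion. Expanding the product expresses them through the moments. Conversely,
$$\mu_T=\sum_{\emptyset\ne A\subseteq T}(-1)^{|A|}\ln q_A.\tag{S2}$$
∎

## S2 Proof of the Dimension Bound

The next lemma is the main step. If all small sets have extra rank, we restrict to the smaller side of a coordinate, losing one degree and gaining density. Otherwise we remove a set of low rank without losing a degree.

The constant $1/\beta_m$ is the one in Frankl's bound for $m$-wise intersecting families,¹⁰ and the lemma can be viewed as an analogue for subspaces. Passing to an expanding part is a familiar idea from graph theory.¹¹ Neither result is used in the proof.

**Lemma S2.1.** *Let $m\ge2$ and $t\ge0$ be integers, let $X\subseteq\{0,1\}^P$ be nonempty, and let $c:X\to\mathbb R$ be nowhere zero. For $i=1,\dots,m$, let $U_i\subseteq\mathbb R^X$ be $\rho_i$-dense with $\rho_i>0$. Suppose that*
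$$\sum_{x\in X}c(x)\,u_1(x)\cdots u_m(x)\,f(x)=0\tag{S3}$$
*for all $u_i\in U_i$ and all polynomials $f$ of degree at most $t$. Then*
$$(\rho_1\cdots\rho_m)^{1/m}\le\tfrac12\beta_m^{-t}.$$

*Proof.* Write $n=|X|$, $r_i=r_{U_i}$ and $y=\beta_m-1\in[0,1)$.

First let $t=0$. Positive density means that no point of $X$ is a common zero of $U_i$. A real vector space is not a finite union of proper subspaces, so each $U_i$ contains a nowhere-zero vector. Fix such vectors in all positions except $i$ and $j$. By (S3), $U_i$ and $U_j$ are orthogonal under a nondegenerate diagonal bilinear form. Thus $\dim U_i+\dim U_j\le n$, and $\rho_i+\rho_j\le1$. Averaging over pairs bounds the arithmetic mean of the $\rho_i$, and hence their geometric mean, by $1/2$.

We now induct on $n$, for all $t$ simultaneously, and may assume $t\ge1$. The hypotheses cannot hold for $n=1$. For $n\ge2$, define
$$z=\min_{i}\ \min_{\emptyset\ne S\subsetneq X}\ \frac{r_i(S)/\rho_i-|S|}{\min\{|S|,\,n-|S|\}}\ \ge0,$$
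and put $\psi(a)=a+z\min\{a,n-a\}$. The function $\psi$ is concave on $[0,n]$, with $\psi(0)=0$ and $\psi(n)=n$. By the definition of $z$, and by density when $A=X$,
$$r_i(A)\ge\rho_i\,\psi(|A|)\qquad\text{for all }i\text{ and all }A\subseteq X.\tag{S4}$$

*Case 1: $z\ge y$.* Choose a coordinate $x_l$ that is not constant on $X$. Let $X'$ be the smaller of its two level sets, so $1\le|X'|\le n/2$. For $A\subseteq X'$, (S4) gives $r_i(A)\ge\beta_m\rho_i|A|$. Hence $U_i|_{X'}$ is $\beta_m\rho_i$-dense.

The indicator of $X'$ is $x_l$ or $1-x_l$. Multiplying $f$ by it shows that (S3) holds on $X'$ with $t-1$ in place of $t$. By induction,
$$\beta_m(\rho_1\cdots\rho_m)^{1/m}\le\tfrac12\beta_m^{-(t-1)},$$
as required.

*Case 2: $z<y$.* Let $(i,S)$ attain the minimum, and set
$$s=|S|,\qquad X'=X\setminus S,\qquad w=\frac{z\min\{s,n-s\}}{n-s}\in[0,y).$$
We shorten $U_i$ at $S$ and restrict the other spaces to $X'$.

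For $j\ne i$ and $A\subseteq X'$, (S4) and concavity give
$$r_j(A)\ge\rho_j|A|\,\frac{\psi(n-s)}{n-s}=(1+w)\rho_j|A|.$$
For the remaining space, $r_i(S)=\rho_i\psi(s)$. Therefore (S1), (S4) and concavity give
$$r_{U_i/S}(A)\ge\rho_i\big(\psi(s+|A|)-\psi(s)\big)\ge\rho_i|A|\,\frac{\psi(n)-\psi(s)}{n-s}=(1-w)\rho_i|A|.$$

Every member of $U_i/S$ extends by zero to a member of $U_i$. Thus the new spaces satisfy (S3) on $X'$ with the same $t$. By induction,
$$(1-w)(1+w)^{m-1}\rho_1\cdots\rho_m\le\big(\tfrac12\beta_m^{-t}\big)^m.$$
The function $v\mapsto\ln(1-v)+(m-1)\ln(1+v)$ is concave and vanishes at $0$ and at $y$. Hence $(1-w)(1+w)^{m-1}\ge1$, which completes the induction. ∎

**Theorem S2.2.** *For $M\ge2$, every $M$-trade $X$ satisfies*
$$\operatorname{aff}X+1\le\theta_M|X|\le3M2^{-M}|X|.$$
*There are arbitrarily large $M$-trades with $\operatorname{aff}X+1=(M+2)2^{-M-1}|X|$.*

*Proof.* Let $V\subseteq\mathbb R^X$ be the space of affine functions. Put $\rho=\dim V/|X|=(\operatorname{aff}X+1)/|X|$. Choose $S\subseteq X$ maximizing $\rho|S|-r_V(S)$. This quantity is zero at both $\emptyset$ and $X$, so we may take $S\ne X$. By maximality and (S1), $V/S$ is $\rho$-dense.

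Fix $2\le m\le M$. A product of $m$ affine functions vanishing on $S$ and a polynomial of degree at most $M-m$ has degree at most $M$ and vanishes on $S$. Thus (S3) holds on $X\setminus S$ with all $U_i=V/S$ and $t=M-m$. Lemma S2.1 gives $\rho\le\frac12\beta_m^{-(M-m)}$. Minimizing over $m$ yields $\rho\le\theta_M$.

To estimate $\theta_M$, choose a power of two $n=2^{m-1}$ with $u=M/n\in[0.7,1.4)$. Since $1<n<2^M$, we have $2\le m\le M$. At $\beta=2(1-1/n)$,
$$\beta^{m-1}(2-\beta)=2(1-1/n)^{m-1}\ge2\big(1-(m-1)/n\big)\ge1.$$
Hence $\beta_m\ge2(1-1/n)$. Also $M\le nm$, so $(M-m)/(n-1)\le M/n$. It follows that
$$\theta_M\le2^{-M}n\,e^{(M-m)/(n-1)}\le M2^{-M}\,\frac{e^u}{u}<3M2^{-M}.$$
The last step holds because $e^u/u$ is convex and is below 3 at $0.7$ and $1.4$.

Finally, $\{0,1\}^{M+1}$ is an $M$-trade with weights $(-1)^{\sum_i x_i}$. Take any number of copies on disjoint coordinate sets, and give each copy one further coordinate equal to 1 only on that copy. Their union is an $M$-trade. Each copy contributes $2^{M+1}$ points and $M+2$ dimensions to $V$. ∎

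**Corollary S2.3.** *For $M\ge2$, every minimal $M$-trade satisfies $\operatorname{aff}X<\varepsilon_M(|X|-1)$.*

*Proof.* Since $\theta_M<1$, Theorem S2.2 gives $\operatorname{aff}X<\theta_M(|X|-1)$.

For the other bound we use the splitting theorem (ref 8, Theorem 4). Let $\mathcal E$ consist of at least two nonzero product tensors of order $M\ge2$, whose $j$th factors span a space of dimension $d_j$. The theorem states that if $\dim\operatorname{span}\mathcal E\le\sum_j(d_j-1)$, then $\mathcal E$ can be partitioned into two nonempty parts whose spans meet only in zero.

For a minimal trade, the tensors $(1,x)^{\otimes M}$ with $x\in X$ are minimally dependent. Their span has dimension $|X|-1$, and they admit no such partition. Since $d_j=\operatorname{aff}X+1$, we get $|X|-1>M\operatorname{aff}X$. ∎

## S3 Construction of Identifying Libraries

Fix $M\ge2$ and $k\ge1$. Put $\varepsilon=\varepsilon_M\le1/2$ and $K=\lfloor k/\varepsilon\rfloor+2$. Then
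$$\varepsilon(K-1)>k,\qquad\varepsilon K\le k+1,\qquad K\ge2k+2.\tag{S5}$$
Say that $J\subseteq[P]$ *spreads* $Y\subseteq\{0,1\}^P$ if $\operatorname{aff}S_J\ge\varepsilon(|S|-1)$ for every nonempty $S\subseteq Y$. Taking $|S|=2$ shows that the projection onto $J$ is then injective on $Y$. By Corollary S2.3, $Y_J$ contains no $M$-trade.

**Lemma S3.1.** *For each integer $0\le E<P$, there is a set $\mathcal B_0\subseteq\{0,1\}^P$ containing $0$, with*
$$|\mathcal B_0|\ge2^{(1-\varepsilon)P-k-E-6}\Big/\binom PE,$$
*such that every $J$ with $|J|\ge P-E$ spreads every subset of $\mathcal B_0$ of size at most $K$.*

*Proof.* We use random selection followed by deletion. It suffices to treat $|J|=P-E$. Call a set $S$ of size $s\in[2,K]$ *bad* if $d=\operatorname{aff}S_J<\varepsilon(s-1)$ for some such $J$.

A $d$-dimensional affine space contains at most $2^d$ Boolean points, since it projects injectively onto some $d$ coordinates.¹² For fixed $J$, $s$ and $d$, choose $d+1$ points spanning the affine hull of $S_J$, and then choose the members of $S$. This bounds the number of bad sets with these parameters by
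$$2^{(P-E)(d+1)}\,2^{(d+E)s}\le2^{P+(s-1)(\varepsilon P+\varepsilon K+E)}.$$

Keep each point of the cube independently with probability $p=2^{-\varepsilon P-\varepsilon K-E-4}/\binom PE$. There are $\binom PE$ choices of $J$ and at most $s$ choices of $d$. The expected number of bad sets that are kept is therefore at most
$$2^Pp\sum_{s\ge2}s\,16^{-(s-1)}<2^Pp/2.$$
Delete one point from each. For some outcome at least $2^Pp/2>0$ points remain, which gives the stated size by (S5). Complementing coordinates preserves all the affine dimensions, so we may move one remaining point to $0$. ∎

**Lemma S3.2.** *Let $0\in\mathcal B_0\subseteq\{0,1\}^P$. Let $\mathcal J$ be a family of subsets of $[P]$ such that every subset of $\mathcal B_0$ of size at most $K$ is spread by some $J\in\mathcal J$. Take the library $\mathcal B_0\setminus\{0\}$, and use as groups all subsets of size $\min\{M,|J|\}$ of each $J\in\mathcal J$. This design is $k$-identifying.*

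*Proof.* Suppose that a $k$-sparse sample $\lambda$ and a sample $\lambda'$ give the same distributions. Put $Y=\{0\}\cup\operatorname{supp}\lambda\cup\operatorname{supp}\lambda'$. Since $M\ge2$, Lemma S1.3 gives
$$\sum_b\lambda_b\,b_Jb_J^{\mathsf T}=\sum_b\lambda'_b\,b_Jb_J^{\mathsf T}\qquad(J\in\mathcal J).$$
The weights are nonnegative, so the range of each side is the span of its projected support. Hence $\operatorname{aff}Y_J\le k$ for every $J\in\mathcal J$. A $K$-element subset of $Y$ could not be spread by any such $J$, because $\varepsilon(K-1)>k$. Thus $|Y|<K$.

Choose $J\in\mathcal J$ that spreads $Y$. Extend $c=\lambda-\lambda'$ to the point $0$ so that its entries sum to zero. Viewed on $Y_J$, it annihilates every polynomial of degree at most $M$, by Lemma S1.3. Since $Y_J$ contains no $M$-trade, $c=0$. ∎

**Theorem S3.3.** *For $M\ge2$ and $P,k\ge1$, we have $N(P,M,k)\ge2^{(1-\varepsilon_M)P-k-6}-1$. Consequently,*
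$$C_M\ge1-\varepsilon_M\ge1-3M2^{-M}.$$

*Proof.* Apply Lemma S3.1 with $E=0$ and Lemma S3.2 with $\mathcal J=\{[P]\}$. ∎

## S4 Proof of the Upper Bound

The argument combines Lindström's prefix method for Sidon sets of vectors¹³ with an iteration like that in Erdős's box theorem.¹⁴

In this section $K$ is arbitrary. Let $A_M(P,K)$ be the largest size of a subset of $\{0,1\}^P$ containing no $M$-trade with at most $K$ points. Define
$$R_M(K)=\limsup_{P\to\infty}\frac{\log A_M(P,K)}P,\qquad\delta_M=1-\lim_{K\to\infty}R_M(K).$$

**Lemma S4.1.** *If $M\ge2$ and $R_{M-1}(K)<r\le1$, then*
$$1-R_M(2K)\ge\frac{1-r}{2+(1-r)/2}.$$

*Proof.* Choose $a\ge0$ such that $\log A_{M-1}(n,K)\le rn+a$ for all $n\ge0$. Let $\mathcal B\subseteq\{0,1\}^P$ contain no $M$-trade with at most $2K$ points. Sets of size below $P$ have rate zero, so we may assume $N=|\mathcal B|\ge P$.

For nonzero $d\in\{-1,0,1\}^P$, let $\mathcal B_d=\{x\in\mathcal B:x+d\in\mathcal B\}$. Suppose that $\mathcal B_d$ contains an $(M-1)$-trade with at most $K$ points. Extend its weights $c$ by zero to $\mathbb Z^P$, and put $c'(x)=c(x-d)-c(x)$. This function is supported on at most $2K$ points of $\mathcal B$. It is nonzero, because a nonzero finitely supported function cannot be invariant under translation by $d$. For $\deg f\le M$,
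$$\sum_xc'(x)f(x)=\sum_xc(x)\big(f(x+d)-f(x)\big)=0.$$
This contradicts the choice of $\mathcal B$, so $\mathcal B_d$ contains no such trade.

Let $|d|$ count the nonzero entries of $d$. All members of $\mathcal B_d$ agree in those coordinates. Deleting them gives
$$\log|\mathcal B_d|\le r(P-|d|)+a\qquad(d\ne0).\tag{S6}$$

Set $n=\lfloor\log(N/P)\rfloor$. Draw $x$ uniformly from $\mathcal B$. Then draw $x'$ uniformly from the members of $\mathcal B$ that share the first $n$ coordinates of $x$, and put $d=x'-x$. We have $\Pr(d=0)\le2^n/N\le1/P$, so this event contributes at most one bit to $H(x\mid d)$. By (S6),
$$\log N=H(x)\le H(d)+H(x\mid d)\le H(d)+rP-r\,\mathbb E|d|+a+1.$$

The first $n$ entries of $d$ vanish. Given the common prefix, $x$ and $x'$ are independent and identically distributed. Each other entry $d_i$ is therefore symmetric, with $\pi_i=\Pr(d_i\ne0)\le1/2$. Thus
$$H(d_i)-r\pi_i=h(\pi_i)+(1-r)\pi_i\le(3-r)/2.$$
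Subadditivity of entropy gives
$$\log N\le rP+\tfrac{3-r}2\,(P-\log N+\log P+1)+a+1.$$
Divide by $P$ and take the upper limit. For $R=R_M(2K)$ we obtain $R\le r+\frac{3-r}2(1-R)$, which rearranges to the claim. ∎

**Theorem S4.2.** *For every $M\ge1$,*
$$1-C_M\ge\frac{2}{3\cdot2^{M-1}-1}>\tfrac43\,2^{-M}.$$
*The bound also holds if uniqueness is required only among $k$-sparse samples.*

*Proof.* If a library contains an $M$-trade with at most $k$ points, the positive and negative parts of its weights are distinct $k$-sparse samples. By Lemma S1.3, no group distinguishes them. Hence $1-C_M\ge\delta_M$.

If a set of size $N\ge s$ contains no $1$-trade with at most $2s$ points, its $s$-element subsets have distinct sums. The usual count gives $(N/s)^s\le\binom Ns\le(s+1)^P$. Thus $R_1(2s)\le\log(s+1)/s$, and $\delta_1=1$.

Whenever $\delta_{M-1}>0$, we may let $r$ decrease to $R_{M-1}(K)$ in Lemma S4.1 and then let $K\to\infty$. This gives $\delta_M>0$ and
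$$\frac1{\delta_M}\le\frac2{\delta_{M-1}}+\frac12.$$
Induction yields $1/\delta_M\le(3\cdot2^{M-1}-1)/2$. ∎

## S5 Designs with Few Groups and Finitely Many Droplets

**Theorem S5.1.** *Fix $M\ge2$ and $0<R<1-\varepsilon_M$. There are constants $\gamma,A>0$ such that, for all sufficiently large $P$ and all $1\le k\le\gamma P$, some $k$-identifying design has $N\ge2^{RP}$ and $G\le Ak^{M+1}P$.*

*For this design, suppose that $\lambda$ is $k$-sparse with $\|\lambda\|_1\le\Lambda$, where $\Lambda$ is known, and that each group has $D$ droplets. There is an estimator that, for each $0<\zeta<1$, satisfies*
$$\|\hat\lambda-\lambda\|_1\le(2k+1)!\;2^{M+1}e^{\Lambda}\sqrt{\frac{\ln(2^{M+1}G/\zeta)}{2D}}$$
*with probability at least $1-\zeta$.*

*Proof.* Use $\varepsilon$ and $K$ from Section S3. Choose $\gamma\in(0,1/2)$ with $h(\gamma)+2\gamma<1-\varepsilon-R$. Apply Lemma S3.1 with $E=\lfloor\gamma P\rfloor$. Since $\binom PE\le2^{h(\gamma)P}$, we have $|\mathcal B_0|-1\ge2^{RP}$ for large $P$.

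Fix a nonempty $Y\subseteq\mathcal B_0$ with $|Y|\le K$. Draw coordinates independently and uniformly from $[P]$. Let $V\subseteq\mathbb R^Y$ be the span of the constant function and the coordinate functions drawn so far. While more than $E$ coordinates lie outside $V$, the next draw enlarges $V$ with probability greater than $\gamma$. The expected number of draws until at most $E$ lie outside is thus at most $K/\gamma$. By Markov's inequality, $L=\lceil2K/\gamma\rceil$ draws suffice with probability at least $1/2$.

In that event, let $J$ be the set of drawn coordinates and $J'$ the set of all coordinates lying in $V$. Then $|J'|\ge P-E$, and $\operatorname{aff}S_J=\operatorname{aff}S_{J'}$ for every nonempty $S\subseteq Y$. Hence $J$ spreads $Y$.

There are at most $2^{KP}$ choices of $Y$. By a union bound, $KP+1$ independent sets $J$ satisfy the hypothesis of Lemma S3.2 with positive probability. The resulting design has
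$$G\le(KP+1)L^M=O(k^{M+1}P).$$

For the second claim, let $\hat q_{g,T}$ be the fraction of droplets in group $g$ that are dark on $T\subseteq g$. Let $\hat\lambda$ minimize $\max_{g,T}|q_T(\hat\lambda)-\hat q_{g,T}|$ over the compact set of $k$-sparse samples of total concentration at most $\Lambda$. Write $\eta$ for the square root in the statement.

By Hoeffding's inequality, all $|\hat q_{g,T}-q_T(\lambda)|\le\eta$ with probability at least $1-\zeta$. In that event $|q_T(\hat\lambda)-q_T(\lambda)|\le2\eta$. Both probabilities are at least $e^{-\Lambda}$, so by (S2) the measured moments of $\hat\lambda$ and $\lambda$ differ by at most $2^{M+1}e^\Lambda\eta$.

The union of the two supports has $n\le2k$ points, and we may assume $n\ge1$. By (S5), some chosen $J$ spreads this union together with $0$. As in Lemma S3.2, the moment map on these $n$ barcodes is injective. Its matrix has entries in $\{0,1\}$ and contains an invertible $n\times n$ submatrix. By Cramer's rule, each entry of the inverse has absolute value at most $(n-1)!$. Since $n^2(n-1)!\le(2k+1)!$, the error bound follows. ∎
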